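# Sharp resolution laws for iterative deblurring with constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the simultaneous ABEMML and ABMART algorithms, which include the Richardson–Lucy algorithm and SMART, resolve a single cluster of spots whose size $\Delta$ tends to zero. The image is a function of a continuous variable. The data come from finitely many fixed, smooth, positive detector responses satisfying a non-degeneracy condition. The bounds are a constant distance apart and the start is flat. Consider $s$ point spots in one dimension with no upper bound, or $s$ disjoint ellipsoidal spots in any dimension that reach one of the bounds. We prove that the $k$th iterate resolves them if and only if $k^{-1/2}+\beta+\sigma=o(\Delta^{2s})$. Here $\beta$ is the gap between the background and the bound that models it and $\sigma$ is the noise level, both relative to the total intensity of the spots. At the critical scale the magnified iterates converge to exponential or Fermi–Dirac profiles governed by a finite-dimensional gradient flow, the same for both algorithms. In one dimension, with exact data, we solve this flow. For two equal point spots the limiting profile splits at $k\sim c\Delta^{-8}$, with an explicit constant $c$.

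## 1. Introduction

In deblurring we are given noisy numbers $y_i\approx\int P_i(t)x(t)\,dt$ and asked for the function $x$. For non-negative $x$ the standard iterative methods are the expectation maximization maximum likelihood (EMML) or Richardson–Lucy algorithm [2–4] and the simultaneous multiplicative algebraic reconstruction technique (SMART). Byrne [1] extended them to the algorithms ABEMML and ABMART, which impose bounds $a\le x\le b$, and proved convergence.

Convergence does not tell us what can be seen after $k$ steps. The resolution of EMML is known empirically to depend on the object [5]. In [1, section 7] Byrne cites simulations in which the recovery of small hot and cold spots improves with their contrast, and proposes that the bounds be used to encode the background. We find the law behind this observation.

Let a cluster of size $\Delta$ and total intensity one lie on a background that exceeds the lower bound by $\beta$, and let the noise level be $\sigma$. For the kernels and patterns described in sections 2 and 5, theorem 5.1 says that the magnified $k$th iterate tends to the true pattern exactly when
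$$k^{-1/2}+\beta+\sigma=o(\Delta^{n}).\tag{1.1}$$
The integer $n$ is the degree of a polynomial that defines the pattern. It is $2s$ for $s$ points in one dimension, and also for $s$ disjoint ellipsoids that reach the upper bound. The conditions on $\beta$ and $\sigma$ are necessary for every stopping rule. Theorem 3.1 identifies the images seen during the transition, and section 7 gives exact constants in one dimension.

The closest earlier work on the iteration is that of Chizat [6], who obtains the rate $O(k^{-1}\log k)$ for the cost function in entropic descent over measures. Pouchol and Verdier [7] study sparse limits of EMML in the continuum. Recent treatments of the constrained algorithms as mirror descent are [8, 9]. A bound on the cost, combined with a stability estimate, gives a sufficient number of iterations with a logarithmic loss. It gives neither a necessary number nor the shape of the iterates.

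More is known about what the data permit. Lucy [10] argued, from an approximate theory and from experiments, that of the order of $\Delta^{-8}$ photons are needed to separate two equal stars by restoration. With $n=4$, (1.1) proves this exponent for his algorithm under our hypotheses. Super-resolution through positivity is analysed in [11, 12]. Denoyelle, Duval and Peyré [13] and Poon and Peyré [14] treat variational reconstruction of collapsing clusters, and our constant $\kappa$ in section 7 is an analogue of the norm of their limiting dual certificates. Katsevich and Bandeira [15] show that the likelihood of a nearly degenerate Gaussian mixture fits moments one order at a time.

Our proof uses the duality of entropy maximization [16] and the principle that gradient flows converge when their convex energies do [17]. The main obstacle is that EMML is not a gradient method in the dual variables. We show that its accumulated deviation from one is a function of $C^1$ norm $O(\log(1/\Delta))$, which becomes constant under magnification.

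We write $KL(u,v)=u\log(u/v)+v-u$, summed or integrated for vectors and functions. The letters $c$ and $C$ denote positive constants that do not depend on $k$ or on the small parameter $\Delta$.

## 2. The algorithms and the spots

Let $X$ be a closed cube in $R^d$ centred at the origin. Let $P_1,\dots,P_I\in C^\infty(X)$ be strictly positive and linearly independent, with sum one. For a function or measure $x$ let $Px_i=\int P_i\,x$, and for $\theta\in R^I$ let $P^T\theta=\sum_i\theta_iP_i$.

The lower bound $a$ is any integrable function, and $b-a=1/\epsilon$ is constant. The value $\epsilon=0$ means that there is no upper bound. Put $z=x-a$ and $g=y-Pa$, and assume that $g_i>0$ and $\epsilon g_i<P1_i$. Define
$$\Lambda_\epsilon(\phi)=\epsilon^{-1}\log(1+\epsilon e^\phi),\qquad \Lambda_0(\phi)=e^\phi .$$
Write the iterates as $z^k=\Lambda_\epsilon'(\phi^k)$, and set
$$\mu_i^k=\frac{g_i}{Pz^k_i},\qquad \tilde\mu_i^k=\frac{P1_i-\epsilon g_i}{P1_i-\epsilon Pz^k_i}.$$
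With one block, and with integrals in place of sums over pixels, the algorithms of [1] are
$$\phi^{k+1}=\phi^k+P^T\log\mu^k-P^T\log\tilde\mu^k\qquad\text{(ABMART)},\tag{2.1}$$
$$\phi^{k+1}=\phi^k+\log P^T\mu^k-\log P^T\tilde\mu^k\qquad\text{(ABEMML)}.\tag{2.2}$$
For $\epsilon=0$ they are SMART and EMML. All constant starts $z^0$ give the same $z^1$, so we take $\phi^0=0$.

Both algorithms commute with a common rescaling of $z$, $g$ and $b-a$, so we may give the spots total intensity one. For $\epsilon>0$ they also commute with the reflection $x\mapsto a+b-x$. We therefore treat hot spots only. Whenever $\epsilon>0$, the results hold equally for cold spots in a background close to $b$.

*Magnification.* Fix positive integers $w_1,\dots,w_d$, and a positive integer $n$ divisible by every $2w_j$. The main case is $w_1=\dots=w_d=1$; other weights are needed only for examples such as collinear points. Put
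$$D_\Delta u=(\Delta^{w_1}u_1,\dots,\Delta^{w_d}u_d),\qquad Q=\sum_j w_j,\qquad [u]=\max_j|u_j|^{1/w_j}.$$
The *degree* of a monomial $u^\gamma$ is $\sum_j w_j\gamma_j$. Let $\Pi$ be the space of polynomials of degree less than $n$. A *form* is a combination of monomials of degree exactly $n$, and it is *positive* if it is positive away from the origin. The *magnified iterate* is
$$\rho^k(u)=\Delta^Qz^k(D_\Delta u),\qquad u\in X_\Delta=D_\Delta^{-1}X,$$
extended by zero to $R^d$.

*The kernel.* We make two assumptions.

**(K1)** For each $p\in\Pi$ there is $\theta$ with $P^T\theta=p+O([t]^n)$.

**(K2)** For each positive form $q$ there is $\eta$ with $P^T\eta=-q+O([t]^{n+1})$ and $P^T\eta<0$ on $X\setminus\{0\}$.

Both hold if the span of the $P_i$ contains $m(t)\,p(\Phi(t_1),\dots,\Phi(t_d))$ for all $p$ of degree at most $n$, where $m>0$ and $\Phi$ are smooth, $\Phi$ vanishes exactly at $0$, and $\Phi'(0)=1$. This covers two standard cases.

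- The responses are translates of a Gaussian on a regular grid with at least $n+1$ points per side, divided by their sum. Take $\Phi(t)=(e^{ct}-1)/c$.
- The responses are a positive basis for Fourier data up to a frequency of at least $n/2$ in each variable, and $X\subset(-\pi,\pi)^d$. Take $\Phi(t)=2\tan(t/2)$ and $m=\prod_j\cos^n(t_j/2)$.

Using (K2), we fix $\eta_*$ such that
$$-C[t]^n\le P^T\eta_*\le-[t]^n\quad\text{on }X.\tag{2.3}$$

*The spots.* Let $\nu$ be a compactly supported probability measure on $R^d$, and let $\nu_\Delta$ be its image under $D_\Delta$. We take $\epsilon=\alpha\Delta^Q$, where $\alpha\ge0$ is fixed and $\alpha\,d\nu\le du$. Thus $\nu_\Delta$ respects the upper bound, which is $1/\alpha$ after magnification. We write $\Lambda=\Lambda_\alpha$.

A polynomial $f$ *exposes* $\nu$ if $\nu$ vanishes on $\{f<0\}$ and $\alpha\,d\nu=du$ on $\{f>0\}$. For $\alpha=0$ this means that $f\le0$ everywhere and $f=0$ on the support of $\nu$. Our last assumption is the following.

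**(N)** No non-zero member of $\Pi$ exposes $\nu$.

## 3. The scaling limit

Suppose that
$$g=P\nu_\Delta+\Delta^nv_\Delta,\qquad v_\Delta\to v\in R^I\quad\text{as }\Delta\to0.\tag{3.1}$$
The vector $v_\Delta$ collects the noise and the part of the background not accounted for by $a$.

Let $L\eta$ be the part of degree $n$ of the Taylor series of $P^T\eta$ at the origin. Let $\mathcal C$ be the closed convex cone of those $\eta$ for which $P^T\eta\le0$ on $X$ and $P^T\eta=O([t]^n)$. For a form $q$ put
$$\Psi(q)=\inf_{p\in\Pi}\Big\{\int_{R^d}\Lambda(p+q)\,du-\int(p+q)\,d\nu\Big\}.\tag{3.2}$$
We show below that $\Psi$ is convex and lower semicontinuous, and that a finite infimum is attained at exactly one $p$. For $q=L\eta$ this $p$ defines the profile
$$\rho_\eta=\Lambda'(p+L\eta)=\frac{1}{\alpha+e^{-p-L\eta}}.$$

Define $G(\eta)=\Psi(L\eta)-\eta\cdot v$ on $\mathcal C$, and $G=+\infty$ elsewhere. Give $R^I$ the inner product $\langle\eta,\zeta\rangle=\sum_iP_i(0)\eta_i\zeta_i$, with norm $\|\cdot\|$. The gradient flow of $G$ from the origin is defined by $\eta(0)=0$ and
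$$\langle\dot\eta(\tau),\eta(\tau)-\zeta\rangle\le G(\zeta)-G(\eta(\tau))\quad\text{for all }\zeta\text{ and almost all }\tau>0.\tag{3.3}$$
The origin is in the closure of the domain of $G$, since $G(\delta\eta_*)<\infty$ for $\delta>0$. By [18, chapter III], (3.3) has exactly one solution that is continuous on $[0,\infty)$ and locally absolutely continuous on $(0,\infty)$. This solution is Lipschitz on $[1,\infty)$. The function $G(\eta(\tau))$ is finite and continuous for $\tau>0$, and it decreases to $\inf G$.

**Theorem 3.1.** *Assume (K1), (K2), (N) and (3.1). Let $\Delta\to0$ and $k\Delta^{2n}\to\tau\in(0,\infty)$. Then, for either algorithm, $\rho^k\to\rho_{\eta(\tau)}$ in $L^1(R^d)$ and uniformly on compact sets.*

## 4. Proof of the scaling limit

Let $r^k=g-Pz^k$, and let $W$ be the diagonal matrix with entries
$$W_i=\frac1{g_i}+\frac{\epsilon}{P1_i-\epsilon g_i}.$$

**Proposition 4.1.** *Let $C_0^{-1}\le g_i\le C_0$ and let $\epsilon$ be sufficiently small. The following hold, with constants depending only on $P$ and $C_0$.*

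*(a) $c\le\int z^k\le C$, and $|r^k|\le C|r^j|$ for $k\ge j$.*

*(b) $\|\phi^{k+1}-\phi^k-P^TWr^k\|_{C^1(X)}\le C|r^k|^2$.*

*(c) If $\bar z$ is bounded, $0\le\bar z\le1/\epsilon$ and $C_0^{-1}\le P\bar z_i\le C_0$, then*
$$\sum_{j=0}^k|r^j|^2\le Ck\,|g-P\bar z|^2+C\log(2+\sup\bar z).$$

*Proof.* Put $B=1/\epsilon$; terms containing $B$ are omitted when $\epsilon=0$. The cost function of ABMART is
$$F(z)=KL(Pz,g)+KL(PB-Pz,PB-g).$$
For ABEMML the arguments of each $KL$ are interchanged. We use two facts from [1, sections 4 and 6], whose proofs are unchanged when sums over pixels become integrals. First, $F(z^k)$ is non-increasing for both algorithms. Second, for ABMART, inequality (4.4) of [1] gives
$$F(z^{k+1})-F(\bar z)\le\psi^k-\psi^{k+1},\qquad \psi^k=KL(\bar z,z^k)+KL(B-\bar z,B-z^k).\tag{4.1}$$

Since $F(z^k)\le F(z^0)\le C$, the masses $M_k=\int z^k$ are bounded above. Hence $\exp(\phi^{k+1}-\phi^k)\ge c/M_k$. As $\Lambda_\epsilon'(\phi+\log h)\ge\min(1,h)\Lambda_\epsilon'(\phi)$, we obtain $M_{k+1}\ge\min(M_k,c)$. The masses are thus bounded below as well, and $Pz^k$ stays in a compact subset of the open orthant. On such a set $F(z)$ is comparable to $|g-Pz|^2$. This proves (a). Part (b) is Taylor's formula for (2.1) and (2.2) in the variable $r^k$, using $\sum_iP_i=1$.

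For ABMART, (c) follows by summing (4.1). Indeed $KL(\bar z,z^0)\le C\log(2+\sup\bar z)$, and the second term of $\psi^0$ is at most $B|X|\log(1+\epsilon)+C\le C$.

For ABEMML with $\epsilon>0$, regard $\xi=(z,B-z)$ as a function on two copies of $X$. Let $P$ act on each copy, with data $\mathbf g=(g,PB-g)$. Put $m^k=P^T(\mathbf g/P\xi^k)$ and $\bar m=P^T(\mathbf g/P\bar\xi)$. The iteration reads $\xi^{k+1}=\xi^km^k/h^k$, where the normalizing function $h^k$ is the same on both copies and $\int_XBh^k=\sum_i\mathbf g_i$. Jensen's inequality gives
$$F(z^k)-F(\bar z)=\sum_i\mathbf g_i\log\frac{P\bar\xi_i}{P\xi^k_i}\le\int\bar\xi\bar m\log\frac{m^k}{\bar m}\le\int\bar\xi\bar m\log\frac{\xi^{k+1}}{\xi^k}.\tag{4.2}$$
The last step uses $\int\bar\xi\bar m\log(h^k/\bar m)\le\int\bar\xi(h^k-\bar m)=0$.

For $\epsilon=0$ use one copy and $h^k=1$. The same calculation bounds $F(z^k)-F(\bar z)$ by the last member of (4.2) plus $\int z^k-\sum_ig_i$, and this extra term is zero for $k\ge1$.

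Now sum from $1$ to $k$, and note that $c\le z^1\le C$. With $\varrho=\bar z\bar m$, the first copy contributes
$$\int\varrho\log(z^{k+1}/z^1)\le\int\varrho\log(\varrho/z^1)+M_{k+1}\le C\log(2+\sup\bar z).$$
The second contributes at most $-B|X|\log(1-C\epsilon)\le C$. □

*The dual functional.* Put $f_\eta(u)=\Delta^{-n}P^T\eta(D_\Delta u)$. Taylor's formula gives
$$f_\eta=p_\eta+L\eta+O(\Delta|\eta|[u]^{n+1}),\qquad p_\eta\in\Pi,\tag{4.3}$$
where $p_\eta$ depends on $\Delta$. For a monomial $u^\gamma$ of degree $j<n$, let $\eta_\gamma$ be $\Delta^{n-j}$ times the vector supplied by (K1). Then, on $X_\Delta$,
$$\eta_\gamma=O(\Delta),\qquad f_{\eta_\gamma}=u^\gamma+O(\Delta[u]^n),\qquad|f_{\eta_\gamma}|\le C[u]^j.\tag{4.4}$$
Call a continuous function $S$ on $X_\Delta$ *admissible* if $|S(u)|\le\Delta^{1/2}[u]$. For any data $g$, with $v_\Delta=\Delta^{-n}(g-P\nu_\Delta)$, define
$$G_\Delta(\eta,S)=\int_{X_\Delta}\Lambda(f_\eta+S)\,du-\int f_\eta\,d\nu-\eta\cdot v_\Delta.\tag{4.5}$$

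**Proposition 4.2.** *For every $\delta>0$ there are $c$ and $C$ such that, for small $\Delta$, all $\eta$ and all admissible $S$,*
$$G_\Delta(\eta,S)+\eta\cdot v_\Delta\ge c|p_\eta|-\delta|\eta|-C.\tag{4.6}$$
*Moreover $\Psi(q)\ge-\delta|q|-C$, and $\Psi$ has the properties stated after (3.2).*

*Proof.* For a cube $K$ containing the support of $\nu$, put $J(f)=\int_K\Lambda(f)-\int f\,d\nu$. This is a finite convex function on the polynomials of degree at most $n$. Its recession function is
$$\lim_{h\to\infty}\frac{J(hf)}h=\frac1\alpha\int_Kf_+\,du-\int f\,d\nu\ \ge0.$$
For $\alpha=0$ the first term is read as $0$ if $f\le0$ on $K$, and as $+\infty$ otherwise.

The zeros of this function on the unit sphere of $\Pi$ form a compact set that decreases as $K$ grows. A polynomial belonging to all these sets would expose $\nu$. By (N), we can fix $K$ for which the set is empty. Then $J(p+q)+\delta|q|$ has a positive recession function in every direction, so
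$$J(p+q)\ge c|p|-\delta|q|-C.$$
This gives the lower bound for $\Psi$. With Fatou's lemma it also gives attainment and lower semicontinuity. Convexity of $\Psi$ and uniqueness of $p$ follow from the strict convexity of $\Lambda$.

Finally, let $h=\sup_K(|f_\eta-p_\eta-L\eta|+|S|)$, so that $h\le C\Delta|\eta|+1$. Since $\Lambda$ is positive and increasing, the left side of (4.6) is at least $J(p_\eta+L\eta-h)-2h$. Applying the last display with a smaller $\delta$ proves (4.6). □

**Proposition 4.3.** *Assume (3.1).*

*(a) If $\eta_\Delta\to\eta$ and the $S_\Delta$ are admissible, then $\liminf G_\Delta(\eta_\Delta,S_\Delta)\ge G(\eta)$. If in addition $G_\Delta(\eta_\Delta,S_\Delta)\to G(\eta)<\infty$, then $\Lambda'(f_{\eta_\Delta}+S_\Delta)\to\rho_\eta$ in $L^1$ and uniformly on compact sets.*

*(b) Let $\zeta\in\mathcal C$ and $\delta>0$. There are $\zeta_\Delta\to\zeta+\delta\eta_*$ such that $G_\Delta(\zeta_\Delta,S)\to G(\zeta+\delta\eta_*)$, uniformly in admissible $S$. Also $G(\zeta+\delta\eta_*)\le G(\zeta)+C\delta$.*

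*Proof.* (a) We may assume that the values of $G_\Delta$ are bounded above. By (4.6) the polynomials $p_{\eta_\Delta}$ are bounded, so along a subsequence they converge to some $p$. The coefficients of degree $j$ in $p_{\eta_\Delta}$ are $\Delta^{j-n}$ times Taylor coefficients of $P^T\eta_\Delta$. Hence $P^T\eta=O([t]^n)$.

If $P^T\eta$ were positive somewhere, the first term of (4.5) would tend to infinity while the other two stayed bounded. Thus $\eta\in\mathcal C$. Since $f_{\eta_\Delta}+S_\Delta\to p+L\eta$ uniformly on compact sets, Fatou's lemma gives the inequality.

If the values converge to $G(\eta)$, then $p$ is the minimizer in (3.2) and $\int\Lambda(f_{\eta_\Delta}+S_\Delta)\to\int\Lambda(p+L\eta)$. These non-negative integrands therefore converge in $L^1$. Since $0\le\Lambda'\le\Lambda$, so do the densities.

(b) Let $p=\sum p_\gamma u^\gamma$ be the minimizer for $L(\zeta+\delta\eta_*)$, and put $\zeta_\Delta=\zeta+\delta\eta_*+\sum p_\gamma\eta_\gamma$. By (2.3) and (4.4),
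$$f_{\zeta_\Delta}+S\le-\delta[u]^n+C(1+[u])^{n-1}.$$
Since $\Lambda(f)\le e^f$, dominated convergence applies. The last assertion holds because $L\eta_*\le0$ and $\Lambda$ is increasing. □

*The iteration as a perturbed gradient method.* Put $\ell=\log(1/\Delta)$. Let $g$ be as in proposition 4.1, and consider any range of $k$ in which
$$\sum_{j\le k}|r^j|^2\le C\ell.\tag{4.7}$$
Define $\theta^k=W\sum_{j<k}r^j$ and $R^k=\phi^k-P^T\theta^k$. By proposition 4.1(b), $\|R^k\|_{C^1}\le C\ell$. With $\mathbf 1$ the vector of ones, set
$$c_k=R^k(0)-Q\ell,\qquad\tilde\eta^k=\Delta^n\theta^k,\qquad\eta^k=\tilde\eta^k+\Delta^nc_k\mathbf 1,\qquad S^k(u)=R^k(D_\Delta u)-R^k(0).$$
Then $|c_k|\le C\ell$ and $|S^k(u)|\le C\ell\Delta[u]$, so $S^k$ is admissible. Moreover
$$\rho^k=\Lambda'(f_{\eta^k}+S^k).\tag{4.8}$$

Let $E_k=G_\Delta(\eta^k,S^k)$. The Euclidean gradient of the convex function $G_\Delta(\cdot,S^k)$ at $\eta^k$ is $-\Delta^{-n}r^k$. With $\|\zeta\|_\Delta^2=\sum_i\zeta_i^2/W_i$, it follows that
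$$\begin{aligned}\tfrac12\|\tilde\eta^{k+1}-\zeta\|_\Delta^2-\tfrac12\|\tilde\eta^k-\zeta\|_\Delta^2&=\Delta^nr^k\cdot(\tilde\eta^k-\zeta)+\tfrac12\Delta^{2n}r^k\cdot Wr^k\\&\le\Delta^{2n}\big(G_\Delta(\zeta,S^k)-E_k+C\ell|r^k|\big).\end{aligned}$$
Now $C\ell|r^k|\le\ell^{-1}+C'\ell^3|r^k|^2$. Summing and using (4.7), we obtain for $j\le k$ and every $\zeta$
$$\tfrac12\|\tilde\eta^k-\zeta\|_\Delta^2-\tfrac12\|\tilde\eta^j-\zeta\|_\Delta^2\le\Delta^{2n}\sum_{i=j}^{k-1}\big(G_\Delta(\zeta,S^i)-E_i+\ell^{-1}\big)+C\Delta^{2n}\ell^4.\tag{4.9}$$

**Proposition 4.4.** *Let $v_\Delta$ be bounded and let $0<\tau_0<T$. For small $\Delta$, (4.7) holds for $k\Delta^{2n}\le T$, and*
$$|\eta^k|\le C\qquad(k\Delta^{2n}\le T),\tag{4.10}$$
$$E_k-E_{k+1}\ge c|r^k|^2\qquad(\tau_0\le k\Delta^{2n}\le T).\tag{4.11}$$
*The constant $c$ does not depend on $\tau_0$ or $T$.*

*Proof.* Let $\bar\nu$ be the convolution of $\nu_\Delta$ with the uniform distribution on the ball of radius $\Delta^{n+1}$ about the origin. Then $\bar\nu\le1/\epsilon$, $\log\sup\bar\nu\le C\ell$ and $P\bar\nu-P\nu_\Delta=O(\Delta^{n+1})$. Proposition 4.1(c) with $\bar z=\bar\nu$ gives (4.7).

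By (2.3), $G_\Delta(\eta_*,S^i)\le C$, and by (4.6), $E_i\ge-C(1+|\tilde\eta^i|)$. Take $j=0$ and $\zeta=\eta_*$ in (4.9). The maximum $m$ of $|\tilde\eta^k|$ over our range then satisfies $m^2\le C(1+m)$. This proves (4.10).

In the range of (4.11), proposition 4.1(a) and (4.7) give $|r^k|^2\le C\ell/k\to0$. By (2.3),
$$\int[t]^nz^k\le-\eta_*\cdot Pz^k=\eta_*\cdot r^k+O(\Delta^n)\to0,$$
and so $\int|t|z^k\to0$. In the original variables,
$$E_k=\int_X\Lambda_\epsilon(\phi^k)\,dt-(\theta^k+c_k\mathbf 1)\cdot g.$$
Write $r=r^k$ and $\vartheta=Wr+(c_{k+1}-c_k)\mathbf 1$. By proposition 4.1(b),
$$\vartheta=Wr+O(|r|^2),\qquad\phi^{k+1}-\phi^k=P^T\vartheta+O(|r|^2|t|).$$
Since $\Lambda_\epsilon''(\phi+h)\le e^{|h|}\Lambda_\epsilon'(\phi)$, Taylor's formula yields
$$E_{k+1}-E_k\le-r\cdot Wr+\tfrac12\int z^k(P^TWr)^2+o(|r|^2).$$
By Jensen's inequality the integral is at most $\sum_iPz^k_iW_i^2r_i^2=(1+o(1))\,r\cdot Wr$. This proves (4.11). □

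*Passage to the limit.* Assume (3.1), so that $1/W_i\to P_i(0)$. The $E_k$ are bounded below for $k\Delta^{2n}\le T$. By (4.9) with $\zeta=\eta_*$, their average over $\tau_0/2\le k\Delta^{2n}\le\tau_0$ is bounded above. Therefore, by (4.11), both $E_k$ and $\sum|r^k|^2$ are bounded on the range $\tau_0\le k\Delta^{2n}\le T$.

Consider the piecewise linear curve that takes the value $\tilde\eta^k$ at time $k\Delta^{2n}$. The bound on $\sum|r^k|^2$ shows that it is bounded in $H^1(\tau_0,T)$. Along a subsequence these curves converge, locally uniformly on $(0,\infty)$, to a locally absolutely continuous curve $\eta$. By Helly's theorem we may also assume that $E_{\lfloor\tau\Delta^{-2n}\rfloor}$ converges to a non-increasing function $E(\tau)$. Proposition 4.3(a) gives $E(\tau)\ge G(\eta(\tau))$.

Taking $j=0$ and $\zeta=\delta\eta_*$ in (4.9) gives
$$\|\eta(\tau)-\delta\eta_*\|^2\le\delta^2\|\eta_*\|^2+C_\delta\tau\qquad(\tau\le1).$$
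Since $\delta>0$ is arbitrary, $\eta(0+)=0$.

Next insert the vectors of proposition 4.3(b) into (4.9). Let $\Delta\to0$ and then $\delta\to0$. For $0<\tau<\tau'$ and every $\zeta$,
$$\tfrac12\|\eta(\tau')-\zeta\|^2-\tfrac12\|\eta(\tau)-\zeta\|^2\le\int_\tau^{\tau'}\big(G(\zeta)-E\big).\tag{4.12}$$
Differentiation gives (3.3). Hence $\eta$ is the gradient flow, whichever subsequence was chosen.

With $\zeta=\eta(\tau)$, (4.12) gives $E(\tau')\le G(\eta(\tau))$. Letting $\tau\uparrow\tau'$ shows that $E=G\circ\eta$. This function is continuous, so the monotone sequences $E_k$ converge to it locally uniformly. Thus $k\Delta^{2n}\to\tau$ implies both $\eta^k\to\eta(\tau)$ and $E_k\to G(\eta(\tau))$. Theorem 3.1 now follows from (4.8) and proposition 4.3(a). □

## 5. The resolution law

Let $\omega$ be the sum of a positive form and a member of $\Pi$, and let $A=\{\omega\le0\}$. We call $\nu$ a *pattern of order $n$* if it satisfies (N) and, for some such $\omega$, is of one of the following two kinds.

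- *Point spots:* $\alpha=0$, the set $A$ is finite and is the support of $\nu$, and $\Pi$ interpolates arbitrary values on $A$.
- *Solid spots:* $\alpha=|A|>0$ and $\nu$ is uniform on $A$, so that the spots reach the upper bound.

Here are three examples. The positive intensities of point spots are arbitrary.

(i) Any $s$ disjoint closed solid ellipsoids form a pattern of order $2s$, with all $w_j=1$. Take for $\omega$ the product of their defining quadratics. An exposing polynomial vanishes on each boundary, so it is divisible by $\omega$.

(ii) Any $s$ points $h_1,\dots,h_s$ on the first axis form a pattern of order $2s$, with weights $(1,s,\dots,s)$. Take $\omega=\prod_j(u_1-h_j)^2+u_2^2+\dots+u_d^2$. A non-positive member of $\Pi$ is affine in $(u_2,\dots,u_d)$, hence independent of these variables. Unless it is zero, it cannot have $s$ double zeros.

(iii) The vertices of a simplex in $R^d$ form a pattern of order $4$, with all $w_j=1$. Take $\omega=\sum_j\lambda_j^2(1-\lambda_j)^2$ in barycentric coordinates $\lambda_j$. A non-positive polynomial of degree at most three is quadratic, so its zeros form an affine subspace.

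Let $\operatorname{dist}$ be the bounded Lipschitz distance, which metrizes weak convergence. We say that the pattern is *resolved* if $\operatorname{dist}(\rho^k,\nu)\to0$. In example (ii) with $d\ge2$ this refers to a magnification that is stronger across the line than along it. Theorem 3.1 shows that, when $k\Delta^{4s}$ has a finite positive limit, those spots are still blurred along the line too.

We take the data to be
$$g=P\nu_\Delta+\beta P1+\sigma Z,\qquad0\le\beta\le1,\quad0\le\sigma\to0.\tag{5.1}$$
Here $\beta$, $\sigma$ and the random vector $Z$ depend on $\Delta$, and $Z$ converges in distribution to a non-degenerate Gaussian vector. The algorithms are then defined with probability tending to one. When $a=0$ and $\beta$ converges, this model includes Poisson data with $N\to\infty$ expected counts from the spots, with $\sigma=N^{-1/2}$.

**Theorem 5.1.** *Assume (K1) and (K2), let $\nu$ be a pattern of order $n$, and let the data be (5.1). Let $k$ depend on $\Delta$ and, if desired, on the data. For either algorithm, $\operatorname{dist}(\rho^k,\nu)\to0$ in probability as $\Delta\to0$ if and only if*
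$$k\Delta^{2n}\to\infty\ \text{ in probability}\qquad\text{and}\qquad\beta+\sigma=o(\Delta^n).$$

## 6. Proof of the resolution law

*Sufficiency.* By passing to almost surely convergent subsequences, we may suppose that $v_\Delta\to0$ and $k\Delta^{2n}\to\infty$ deterministically. Sum (4.11) over the times from $1$ to $T$ and use proposition 4.1(a). This gives
$$\limsup_{\Delta\to0}\Delta^{-2n}|r^k|^2\le C\,\frac{G(\eta(1))-G(\eta(T))}{T-1},$$
with $C$ independent of $T$. We have $|\eta(T)|=O(T)$ and, for every $\delta>0$, $G(\eta)\ge-\delta|\eta|-C_\delta$. So the right side tends to zero as $T\to\infty$. Therefore $Pz^k-P\nu_\Delta=o(\Delta^n)$, that is,
$$\int f_\eta\,\rho^k\,du-\int f_\eta\,d\nu\to0\quad\text{uniformly for bounded }\eta.\tag{6.1}$$

With $\eta=\eta_*$ this shows that $\int[u]^n\rho^k\le C$, so the $\rho^k$ are tight. Let $\rho$ be a weak limit; it satisfies $\alpha\,d\rho\le du$. By (4.4) and (6.1), $\rho$ and $\nu$ give the same integral to every member of $\Pi$.

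Let $q$ be the form in $\omega$, and take $\eta$ from (K2). The functions $-f_\eta$ are non-negative and tend to $q$ uniformly on compact sets. Hence (6.1) gives $\int q\,d\rho\le\int q\,d\nu$, and consequently
$$\int\omega\,d(\rho-\nu)\le0.$$
For solid spots the measure $\omega\,d(\rho-\nu)$ is non-negative and $\{\omega=0\}$ is a null set, so $\rho=\nu$. For point spots $\omega\ge0$, so $\rho$ is carried by $A$, and interpolation gives $\rho=\nu$.

*Necessity.* We first show that a bounded dual vector cannot resolve the pattern.

**Proposition 6.1.** *Assume (N). For every $C_1$ there is $c>0$ such that $\operatorname{dist}(\Lambda'(f_\eta+S),\nu)\ge c$ whenever $\Delta$ is small, $|\eta|\le C_1$ and $S$ is admissible.*

*Proof.* Suppose that such densities converge to $\nu$ along a sequence $\Delta\to0$. By (4.3), $f_\eta+S=p_\eta+O(1)$ on compact sets. If $p_\eta$ had a bounded subsequence, $\nu$ would charge every cube, contrary to its compact support. So we may assume that $|p_\eta|\to\infty$ and $p_\eta/|p_\eta|\to f\in\Pi$.

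The densities then tend to $0$ locally uniformly on $\{f<0\}$, and to $1/\alpha$ locally uniformly on $\{f>0\}$. For $\alpha=0$ the latter set must be empty. Thus $f\ne0$ exposes $\nu$, contradicting (N). □

Next we show that an unmodelled background keeps the dual vector bounded for all time.

**Proposition 6.2.** *There is $c_0>0$, depending only on $P$, with the following property. Let $\chi_0>0$ and*
$$g=P\nu_\Delta+\beta'\xi,\qquad|\xi-P1|\le c_0,\qquad\chi_0\Delta^n\le\beta'\le2.$$
*Then, for small $\Delta$, (4.7) and $|\eta^k|\le C$ hold for all $k$, with constants independent of $\beta'$ and $\xi$.*

*Proof.* By linear independence, we can take $c_0$ so small that $\xi>0$ and $\int|P^T\eta|\ge4c_0|\eta|$ for all $\eta$.

Let $\bar\nu$ be as in the proof of proposition 4.4. It is supported in a ball $U$ of radius $O(\Delta)$. The function $\bar z=\bar\nu+\beta'(1+P^T\vartheta)1_{X\setminus U}$ solves $P\bar z=g$ provided that
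$$P(1_{X\setminus U}P^T\vartheta)=\xi-P1_{X\setminus U}+P(\nu_\Delta-\bar\nu)/\beta'.$$
The right side has norm at most $c_0+O(\Delta)$, and the matrix on the left tends to the invertible Gram matrix of the $P_i$. After decreasing $c_0$, the solution therefore satisfies $|P^T\vartheta|\le1/2$. Proposition 4.1(c) now gives (4.7) for all $k$, and so (4.9) holds for all $j\le k$.

Where $\phi^k>\ell$ we have $z^k\ge c/\Delta$, so this set has measure $O(\Delta)$. Outside it, $P^T\eta^k\le C\ell\Delta^n$. Hence $\int(P^T\eta^k)_+\le1+C\Delta|\eta^k|$, and
$$-\eta^k\cdot\xi\ge\int|P^T\eta^k|-2\int(P^T\eta^k)_+-c_0|\eta^k|\ge2c_0|\eta^k|-2.$$
Here $v_\Delta=\chi\xi$, with $\chi=\beta'\Delta^{-n}\ge\chi_0$. Using (4.6) with $\delta=c_0\chi_0$, and then (2.3), we obtain
$$E_k\ge\chi\,(c_0|\eta^k|-C),\qquad G_\Delta(\eta_*,S^k)\le C\chi.$$

Take $\zeta=\eta_*$ in (4.9). The last display shows that there is $C_1$ such that the $i$th summand is negative whenever $|\tilde\eta^i|>C_1$. Given $k$ with $|\tilde\eta^k|>C_1$, let $j-1$ be the last earlier index with $|\tilde\eta^{j-1}|\le C_1$; one exists because $\tilde\eta^0=0$. A single step has length $O(\Delta^n)$, so $|\tilde\eta^j|\le C_1+1$. Then (4.9) bounds $\tilde\eta^k$, and hence $\eta^k$. □

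Suppose now that $\beta+\sigma\ge\chi_0\Delta^n$ along a subsequence. The event $|Z-P1|\le c_0$ has probability bounded away from zero. On this event proposition 6.2 applies with $\beta'=\beta+\sigma$. By (4.8) and proposition 6.1, $\operatorname{dist}(\rho^k,\nu)\ge c$ for every $k$.

If instead $\beta+\sigma=o(\Delta^n)$, then $|v_\Delta|\le1$ with probability tending to one. In that case (4.10) and proposition 6.1 give $\operatorname{dist}(\rho^k,\nu)\ge c_T$ whenever $k\Delta^{2n}\le T$. So resolution forces $k\Delta^{2n}\to\infty$ in probability, and theorem 5.1 is proved. □

## 7. Applications

*Exact constants in one dimension.* Let $d=1$, $w_1=1$ and $n=2s$, and let $\nu$ be a pattern of $s$ points or $s$ intervals. Write $L\eta=-\lambda(\eta)u^n$. The kernel enters through two positive numbers,
$$\kappa=\min\|\eta\|^2,\qquad\kappa_1=\min\int_X|P^T\eta|,$$
where both minima are over $\eta\in\mathcal C$ with $\lambda(\eta)=1$.

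For $\lambda>0$, let $\pi_\lambda$ be the unique density of the form $\Lambda'(p-\lambda u^n)$, $p\in\Pi$, that has the same moments of orders $0,\dots,n-1$ as $\nu$. These moment conditions are the stationarity conditions in (3.2), so $\rho_\eta=\pi_{\lambda(\eta)}$ whenever $\lambda(\eta)>0$. The excess in the next moment is
$$V(\lambda)=\int u^n\pi_\lambda\,du-\int u^n\,d\nu .$$
Neither $\pi_\lambda$ nor $V$ depends on the kernel.

**Theorem 7.1.** *Under these assumptions and those of theorem 3.1, $V$ is positive and decreases strictly to zero.*

*(a) If $v=0$, the limiting profile at time $\tau$ is $\pi_\lambda$, where*
$$\tau=\kappa\int_0^\lambda\frac{d\lambda'}{V(\lambda')}.\tag{7.1}$$

*(b) If $v=\chi P1$ with $\chi>0$, then $\lambda(\eta(\tau))$ converges as $\tau\to\infty$. Its limit is the positive root of $V(\lambda)=\chi\kappa_1$, or zero if there is no such root.*

*Proof.* For $\lambda>0$ the functional in (3.2) is smooth in $(p,\lambda)$ and has a positive definite Hessian. Hence $\psi(\lambda)=\Psi(-\lambda u^n)$ is smooth and strictly convex, with $\psi'=-V$. Taking $\omega$ monic, we have $V=\int\omega\,d(\pi_\lambda-\nu)>0$. The lower bound for $\Psi$ in proposition 4.2 forces $V\to0$.

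(a) Let $\eta_0$ attain $\kappa$. Minimality gives $\langle\eta_0,\zeta\rangle\ge\kappa\lambda(\zeta)$ for all $\zeta\in\mathcal C$. Define $\lambda=\lambda(\tau)$ by (7.1) and put $\eta=\lambda\eta_0$. For $\zeta\in\mathcal C$,
$$\langle\dot\eta,\eta-\zeta\rangle=\frac{V(\lambda)}\kappa\big(\kappa\lambda-\langle\eta_0,\zeta\rangle\big)\le V(\lambda)\big(\lambda-\lambda(\zeta)\big)\le\psi(\lambda(\zeta))-\psi(\lambda).$$
This is (3.3).

(b) On $\mathcal C$ we have $G(\eta)=\psi(\lambda(\eta))+\chi\int|P^T\eta|$. Its minimum for a given value $\lambda(\eta)=\lambda\ge0$ is $\psi(\lambda)+\chi\kappa_1\lambda$. This function of $\lambda$ is coercive and lower semicontinuous, and its unique minimizer is the stated value. The claim follows because $G(\eta(\tau))\to\inf G$. □

**Corollary 7.2.** *Consider EMML or SMART in one dimension, for two equal point spots at $\pm\Delta$ and a kernel satisfying (K1) and (K2) with $n=4$. Let $M(h)$ be the second moment of the probability density proportional to $\exp(-hu^2-u^4)$. With exact data and no unmodelled background, the limiting profile for $k\Delta^8\to\tau$ is proportional to*
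$$\exp\big(-hM(h)u^2-M(h)^2u^4\big),\qquad\text{where}\quad\tau=2\kappa\int_h^\infty M^3 .$$
*It has two peaks if and only if $\tau>c_*\kappa$, where $c_*=2\int_0^\infty M^3$.*

*With a background $\beta=\chi\Delta^4$, $\chi>0$, the limiting profile has two peaks for all large $\tau$ if*
$$\chi\kappa_1<\frac{\Gamma(1/4)^2}{4\,\Gamma(3/4)^2}-1=1.188\ldots,$$
*and one peak for all large $\tau$ if the inequality is strictly reversed.*

*Proof.* By uniqueness $\pi_\lambda$ is even, so it is proportional to $\exp(-h\sqrt\lambda\,u^2-\lambda u^4)$ for some real $h$. Its second moment is one, which gives $\lambda=M(h)^2$. Since $-M'$ is the variance of $u^2$ under the density defining $M$, we have $V=-M'/M^2$. Therefore $d\lambda/V=-2M^3\,dh$. There are two peaks exactly when $h<0$.

At $h=0$ the second and fourth moments of that density are $\Gamma(3/4)/\Gamma(1/4)$ and $1/4$, which gives the stated value of $V$. For $\lambda=0$ the profile is Gaussian. Now apply theorem 7.1. □

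Numerical quadrature gives $c_*\approx0.08$. For an example of $\kappa$, let $X=[-\frac12,\frac12]$, and let $P_i(t)$ be the probability that $m\ge n$ independent signs of mean $t$ include exactly $i$ plus signs. This kernel approximates a Gaussian blur of standard deviation $w=m^{-1/2}$.

The elementary symmetric functions $e_j$ of the signs are orthogonal, with $\|e_j\|^2=\binom mj$ and $P^Te_j=\binom mjt^j$. Hence $\kappa=1/\binom mn$. For $n=4$ and large $m$ this is about $24w^8$, so the limiting profile of the pair splits after about $2(w/\Delta)^8$ iterations.

*A loose upper bound.* Let $\nu$ be uniform on a union $A$ of $s$ disjoint ellipsoids, and let the data be exact. If $\alpha=|A|$, the spots are resolved as soon as $k\Delta^{4s}\to\infty$.

If $\alpha<|A|$, an exposing polynomial must be non-positive and vanish on $A$, so (N) holds for every $n$. By (4.10) and proposition 6.1, the spots are then not resolved in $O(\Delta^{-2n})$ iterations, for any $n$ for which the kernel satisfies (K1) and (K2). For a kernel satisfying them with some $n>2s$, loosening the upper bound by any fixed factor thus destroys the rate $\Delta^{-4s}$ for recovering the shapes.

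*Cold spots without an upper bound.* Take $a=0$ and $\epsilon=0$, and let the object equal one except on a small cold spot. Then $g$ is close to $P1$, so $g=P\bar z$ for some $\bar z$ with $\frac12\le\bar z\le\frac32$. By proposition 4.1, $R^k$ is bounded in $C^1$. Hence
$$r^k\cdot\theta^k=\int\big(\bar z-e^{R^k+P^T\theta^k}\big)P^T\theta^k\le C-c|\theta^k|.$$
Since $\theta^{k+1}=\theta^k+Wr^k$ and $r^k$ is bounded, $\theta^k$ is bounded too. The EMML and SMART iterates therefore have gradients bounded uniformly in $k$ and $\Delta$, and never show the spot at its own scale. In contrast, by reflection, theorem 5.1 applies to solid cold spots when $b$ models the background.

## 8. Conclusions

For the kernels and patterns considered here, the number of iterations, the error in the assumed background and the noise limit resolution through the single quantity $k^{-1/2}+\beta+\sigma$. For two spots, halving the size of the cluster requires $256$ times as many iterations and a background known $16$ times as accurately, relative to the intensity of the spots. The bounds thus help as Byrne proposed, provided they are accurate to the degree given by (1.1). At the critical scale ABEMML and ABMART produce the same images.

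We have treated one cluster, simultaneous iterations, unpixelated images and a fixed finite set of strictly positive responses. Block-iterative versions and responses with zeros, such as the Airy pattern, are not covered.

## References

[1] Byrne C 1998 Iterative algorithms for deblurring and deconvolution with constraints *Inverse Problems* **14** 1455–67

[2] Richardson W H 1972 Bayesian-based iterative method of image restoration *J. Opt. Soc. Am.* **62** 55–9

[3] Lucy L B 1974 An iterative technique for the rectification of observed distributions *Astron. J.* **79** 745–54

[4] Shepp L and Vardi Y 1982 Maximum likelihood reconstruction for emission tomography *IEEE Trans. Med. Imaging* **1** 113–22

[5] Liow J-S and Strother S C 1993 The convergence of object dependent resolution in maximum likelihood based tomographic image reconstruction *Phys. Med. Biol.* **38** 55–70

[6] Chizat L 2022 Convergence rates of gradient methods for convex optimization in the space of measures *Open J. Math. Optim.* **3** article 8

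[7] Pouchol C and Verdier O 2020 The ML-EM algorithm in continuum: sparse measure solutions *Inverse Problems* **36** 035013

[8] Raus M, Elshiaty Y and Petra S 2024 Accelerated Bregman divergence optimization with SMART: an information geometry point of view *Preprint* arXiv:2401.05196

[9] Clerc A, Martin S, Papadakis N and Steidl G 2026 Reinterpreting EMML as mirror descent for constrained maximum likelihood estimation *Preprint* arXiv:2602.13063

[10] Lucy L B 1992 Statistical limits to superresolution *Astron. Astrophys.* **261** 706–10

[11] Donoho D L, Johnstone I M, Hoch J C and Stern A S 1992 Maximum entropy and the nearly black object *J. R. Stat. Soc.* B **54** 41–81

[12] Morgenshtern V I and Candès E J 2016 Super-resolution of positive sources: the discrete setup *SIAM J. Imaging Sci.* **9** 412–44

[13] Denoyelle Q, Duval V and Peyré G 2017 Support recovery for sparse super-resolution of positive measures *J. Fourier Anal. Appl.* **23** 1153–94

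[14] Poon C and Peyré G 2019 Multidimensional sparse super-resolution *SIAM J. Math. Anal.* **51** 1–44

[15] Katsevich A and Bandeira A S 2023 Likelihood maximization and moment matching in low SNR Gaussian mixture models *Commun. Pure Appl. Math.* **76** 788–842

[16] Borwein J M and Lewis A S 1991 Duality relationships for entropy-like minimization problems *SIAM J. Control Optim.* **29** 325–38

[17] Attouch H 1984 *Variational Convergence for Functions and Operators* (Boston, MA: Pitman)

[18] Brézis H 1973 *Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert* (Amsterdam: North-Holland)
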